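# Errors-in-variables Fréchet Regression: Polynomial Rates from Rich Infinite-dimensional Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian measurement error in a covariate slows nonparametric regression to a logarithmic rate, even when the error law is known. We show that an infinite-dimensional response can remove this barrier, without replicates, instruments, or knowledge of either error law. The response lies in a closed convex subset of a Hilbert space, such as the Wasserstein space of univariate distributions. The covariate has fixed dimension $p$ and a density bounded above and below on a cube. Its error is independent and centered with eight moments, and the response noise has four moments and constant conditional covariance. When the affine functionals of the regression function form the Sobolev space $H^{s+p/2}$, a weighted Fréchet mean with no tuning parameter converges uniformly at the rate $n^{-s/(4s+2p+2)}$. For Hilbert-space responses and $s>\max(1,p/2)$, this rate is minimax optimal, even if both errors are known to be Gaussian. We also prove a dichotomy for Hilbert-valued regression functions of Sobolev smoothness at least $3p$. In infinite dimension, the same estimator has a polynomial rate at almost every regression function, in the sense of prevalence. In finite dimension with Gaussian errors, every estimator is at best polylogarithmic at almost every regression function.

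## 1 Introduction

In errors-in-variables (EIV) regression, one observes a response $Y$ and a contaminated covariate $Z=X+\varepsilon$, and wants the regression of $Y$ on $X$. The nonparametric theory of this problem is discouraging. With Gaussian $\varepsilon$, the minimax rate over classes of finite smoothness is a power of $1/\log n$ [FT93]. If the law of $\varepsilon$ is unknown, one usually needs additional data even to identify the target.

Song and Han [SH23] brought the EIV problem to Fréchet regression, where the responses are objects such as curves or distributions. Their aim was a method that needs no knowledge of how the errors arise. They pursued it for the global Fréchet model by exploiting redundancy in the covariates: when many covariates have low rank, singular value thresholding removes much of the noise. Their bound is governed by a noise-to-signal ratio of the design matrix, which does not vanish when the dimension and the noise level are fixed.

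This paper shows that the redundancy can come from the response instead. A curve or a distribution provides infinitely many measurements of the same latent covariate. If these vary richly enough with $X$, some linear combination of them behaves like a kernel centered at any prescribed point. That combination can be found from a few moments of the data, and no deconvolution is needed.

### 1.1 Contributions

We work with responses in a closed convex subset of a Hilbert space $\mathcal H$, under the design and error conditions (C0) and (C1) of Section 4.1.

First, we construct a Fréchet regression estimator whose weights depend on the responses (Definition 2). It has no tuning parameter. Under a smoothness condition and a richness condition on the regression function, it converges uniformly at a polynomial rate (Theorem 1). The covariate error may be Gaussian, discrete or heavy-tailed, subject to eight moments.

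Second, we determine the exact minimax rate. When smoothness and richness match, the rate in Theorem 1 is $n^{-s/(4s+2p+2)}$. Theorem 2 gives a matching lower bound for $s>\max(1,p/2)$ and $\mathcal H$-valued responses, with known Gaussian errors. Ignorance of both error laws therefore costs nothing in rate. For comparison, the usual pointwise rate without covariate error is $n^{-s/(2s+p)}$.

Third, we show that for Sobolev smoothness $a\ge3p$, the dimension of the response decides the typical rate (Theorem 3). If $\dim\mathcal H=\infty$, our estimator has a polynomial rate at almost every regression function, with an exponent that approaches $1/4$ as $a$ grows. If $\dim\mathcal H<\infty$ and the errors are Gaussian, every estimator fails to have a polynomial rate at almost every regression function.

### 1.2 Related work

**Metric-space-valued variables.** Fréchet regression is due to Petersen and Müller [PM19], and [SH23] treats its global version with covariate error. Our target is the conditional Fréchet mean itself, with no parametric form. Recent work on infinite-dimensional data includes regression with a Banach-valued covariate and known Gaussian error [GD26], and regression with Hilbert-valued responses and an external instrument [BV26].

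**Errors-in-variables regression.** Fan and Truong [FT93] obtained the minimax rates for a real response and a known error law. Unknown laws can be handled with replicates [DHM08] or instruments [Sch07]. The closest results without such data are those of Schennach and Hu [ScH13] and of Gassiat, Le Corff and Lehéricy [GLL22]. Both prove identification for finite-dimensional responses with independent errors. The rates in [GLL22] concern the density of the latent signal and are powers of $\log\log n/\log n$. We know of no earlier polynomial rate for a nonparametric class of finite smoothness under Gaussian covariate error without additional data.

**Moments and operators.** Higher moments serve as internal instruments in linear EIV models [Gea42, Lew97]. Hu and Schennach [HS08] recover a latent variable by diagonalizing an observable operator, using three conditionally independent measurements. Our construction draws on both ideas, but has only $Z$ and one response, whose coordinates may have arbitrarily correlated noise. Our richness condition is akin to the link conditions of instrumental regression [CR11].

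### 1.3 Organization

Section 2 fixes notation. Section 3 formulates the problem and defines the estimator. Section 4 states the assumptions and theorems and outlines the proofs. Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $\Omega=[0,1]^p$, and write $t_j$ for the $j$-th coordinate function. For $b\ge0$, the space $H^b$ consists of restrictions to $\Omega$ of functions in the Sobolev space $H^b(\mathbb R^p)$. Its quotient norm is $\|\cdot\|_b$, so $\|\cdot\|_0$ is the $L^2(\Omega)$ norm. Throughout,
$$a>p/2,\qquad s=a-p/2,\qquad \rho=\frac{s}{4s+2p+2}.$$
The space $H^a$ is an algebra of continuous functions, and $s$ is their pointwise smoothness.

Let $\mathcal H$ be a real separable Hilbert space. We put $\bar{\mathcal H}=\mathbb R\oplus\mathcal H$, and $\bar y=(1,y)$ for $y\in\mathcal H$. The operator $y\otimes y$ maps $u$ to $\langle u,y\rangle y$. The symbol $\mathbb E_n$ denotes a sample average.

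The space $H^a(\Omega;\mathcal H)$ consists of maps $\varphi:\Omega\to\mathcal H$ with $\sum_i\|\langle e_i,\varphi\rangle\|_a^2<\infty$, where $(e_i)$ is an orthonormal basis of $\mathcal H$.

**Definition 1** ([Chr72, HSY92]). A subset of a separable Banach space is *shy* if it is contained in a Borel set all of whose translates are null for one compactly supported probability measure. A property holds for *almost every* element if it fails only on a shy set.

### 2.2 Fréchet regression

Let $\mathcal M\subseteq\mathcal H$ be closed and convex, with $d(y,y')=\|y-y'\|$. This covers Examples 1–3 of [SH23]. In particular, quantile functions identify the Wasserstein space $\mathcal W$ of distributions on $\mathbb R$ with a closed convex cone in $L^2(0,1)$. The Fréchet regression function is
$$\varphi(x)=\arg\min_{y\in\mathcal M}\mathbb E[d^2(Y,y)\mid X=x]=\mathbb E[Y\mid X=x].$$
We always use its continuous version. If real weights $w_i$ sum to one, then $\sum_iw_id^2(Y_i,y)$ is minimized over $\mathcal M$ by the metric projection of $\sum_iw_iY_i$.

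## 3 Problem and methodology

### 3.1 Problem formulation

We observe $n$ independent copies of $(Z,Y)$, where
$$Z=X+\varepsilon,\qquad Y=\varphi(X)+\eta,\qquad \mathbb E[\eta\mid X]=0.$$
The laws of $X$, $\varepsilon$ and $\eta$ are unknown. The goal is to estimate $\varphi(x)$ for $x\in\Omega$.

### 3.2 Fréchet regression with response-driven weights

Each $u\in\bar{\mathcal H}$ gives an observable score $\langle u,\bar Y\rangle$. Its conditional mean given $X=t$ is
$$Tu(t)=\langle u,\bar\varphi(t)\rangle .$$
We look for $u$ such that $Tu$ acts as a point mass at $x$.

Let $\mathcal B$ be the set of multi-indices $\beta$ with $1\le|\beta|\le4$. For $\beta\in\mathcal B$ and $\gamma\in\mathbb R^{\mathcal B}$, define
$$\widehat\Gamma_\beta=\mathbb E_n\big[(Z^\beta-\mathbb E_nZ^\beta)\,\bar Y\otimes\bar Y\big],\qquad \widehat\Gamma[\gamma]=\sum_\beta\gamma_\beta\widehat\Gamma_\beta .$$
If $Tu$ acts as a point mass at $x$, all the vectors $\widehat\Gamma_\beta u$ are nearly multiples of $\bar\varphi(x)$. We therefore ask that they be close to a rank-one family.

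**Definition 2.** For $x\in\Omega$, let $(\hat u,\hat\gamma)$ minimize, over $u\in\bar{\mathcal H}$ and unit vectors $\gamma\in\mathbb R^{\mathcal B}$,
$$J_x(u,\gamma)=\sum_\beta\big\|\widehat\Gamma_\beta u-\gamma_\beta\widehat\Gamma[\gamma]u\big\|^2+\big(\mathbb E_n\langle u,\bar Y\rangle-1\big)^2+\big|\mathbb E_n[(Z-x)\langle u,\bar Y\rangle]\big|^2+\frac{\|u\|^2}{n}.$$
Set $w_i=\langle\hat u,\bar Y_i\rangle\sum_\beta\hat\gamma_\beta(Z_i^\beta-\mathbb E_nZ^\beta)$ and
$$\widehat\varphi(x)=\arg\min_{y\in\mathcal M}\sum_{i=1}^n\frac{w_i}{\sum_kw_k}\,d^2(Y_i,y).$$
If the weights sum to zero, put $\widehat\varphi(x)=Y_1$.

For fixed $\gamma$, this is a ridge regression in the span of the $\bar Y_i$. The remaining search is over a sphere whose dimension depends only on $p$. A minimizer exists, and our bounds hold for all minimizers simultaneously.

## 4 Main results

### 4.1 Model assumptions and examples

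Fix $L\ge1$ and $\tau\ge0$.

- **(C0) (Design)** $X$ has a density on $\Omega$ with values in $[1/L,L]$.
- **(C1) (Errors)** $\varepsilon$ is independent of $(X,Y)$, with $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^8\le L$. Moreover $\mathbb E\|\eta\|^4\le L$, and $\mathbb E[\eta\otimes\eta\mid X]$ does not depend on $X$.
- **(C2) (Smoothness)** $\|Tu\|_a\le L\|u\|$ for all $u\in\bar{\mathcal H}$.
- **(C3) (Richness)** For all $\psi\in H^a$ and $\delta\in(0,1]$, some $u\in\bar{\mathcal H}$ satisfies
$$\|u\|\le L\delta^{-\tau}\|\psi\|_a,\qquad\|Tu-\psi\|_0\le\delta\|\psi\|_a .$$

The design density need not be smooth, and $\eta$ need not be independent of $X$. When $\tau=0$, (C2) and (C3) say that the affine functionals of $\varphi$ are exactly the functions in $H^a$, with norm control. Condition (C3) fails whenever $\varphi$ has a finite-dimensional range, so it has no counterpart for scalar responses.

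The following examples satisfy (C2) and (C3) with $\tau=0$; see Appendix A. The estimator uses nothing about their form.

**Example 1 (A moving feature).** Let $\mathcal H=L^2(\mathbb R^p)$ and $\varphi(t)=\theta(\cdot-t)$, where the Fourier transform of $\theta$ has modulus $\asymp(1+|\xi|)^{-a}$. For $\theta=e^{-|\cdot|}$, one has $a=p+1$.

**Example 2 (Distributions).** Let $p=1$ and $\mathcal M=\mathcal W$. Let $\varphi(t)$ have quantile function $v\mapsto v+(v-b(t))_+$, where $b:[0,1]\to(0,1)$ is smooth and $b'>0$. The covariate thus determines which upper fraction of the distribution is stretched. Here $a=2$ and $\rho=3/20$.

### 4.2 Theorem statements

#### 4.2.1 Minimax rate for rich responses

**Theorem 1 (Rate of convergence).** Suppose that (C0)–(C3) hold with $\tau<\rho$. There are $c,C>0$, depending only on $(a,p,L)$, such that for every $M\ge1$ with $M^2n^{\tau-\rho}\le c$,
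$$P\Big(\sup_{x\in\Omega}d\big(\widehat\varphi(x),\varphi(x)\big)>CM^2\,n^{\tau-\rho}\Big)\le\frac CM .$$
In particular, when $\tau=0$ the uniform error is $O_P\big(n^{-s/(4s+2p+2)}\big)$.

The estimator does not depend on $a$, $L$ or $\tau$. Neither adaptation nor uniformity in $x$ costs a logarithmic factor.

**Theorem 2 (Lower bound).** Let $\mathcal M=\mathcal H$ be infinite-dimensional, let $s>\max(1,p/2)$, and let $L$ be large enough in terms of $(a,p)$. Fix $x$ in the interior of $\Omega$. There is $c>0$ such that for all large $n$,
$$\inf_{\tilde\varphi}\ \sup\ P\Big(d\big(\tilde\varphi(x),\varphi(x)\big)\ge c\,n^{-s/(4s+2p+2)}\Big)\ge\frac13 .$$
The supremum is over models satisfying (C0)–(C3) with $\tau=0$. The bound persists if $X$ is uniform, $\varepsilon\sim\mathcal N(0,I_p)$, and $\eta$ is an independent Gaussian element with a known covariance, chosen depending on $n$ and $x$.

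In this range, $n^{-\rho}$ is therefore the minimax rate for both pointwise and uniform loss.

#### 4.2.2 Typical regression functions

**Theorem 3 (Dimension dichotomy).** Let $\mathcal M=\mathcal H$.

**(a)** Suppose that $\dim\mathcal H=\infty$ and $a\ge3p$. Then $\rho_0=\rho-p/(2a)$ is positive, and almost every $\varphi\in H^a(\Omega;\mathcal H)$ has the following property. In every model with regression function $\varphi$ that satisfies (C0) and (C1) for some $L$,
$$\sup_{x\in\Omega}d\big(\widehat\varphi(x),\varphi(x)\big)=O_P(n^{-\rho'})\qquad\text{for all }\rho'<\rho_0 .$$

**(b)** Suppose that $1\le r=\dim\mathcal H<\infty$ and $a>p/2$. Let $X$ be uniform, and let $\varepsilon,\eta$ be standard Gaussian, with all three independent. For any sequence of estimators $\tilde\varphi_n$, the set of $\varphi\in H^a(\Omega;\mathcal H)$ at which
$$\|\tilde\varphi_n-\varphi\|_{L^2(\Omega;\mathcal H)}=O_P\big((\log n)^{-(a+1)(p+r+2)}\big)$$
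is shy.

In (a), a single exceptional set serves all designs and error laws, and $\rho_0\to1/4$ as $a\to\infty$. Part (b) shows that in finite dimension the logarithmic barrier is present at typical functions, as well as in the worst case.

### 4.3 Proof sketches

**Proof of Theorem 1.** Centering $Z^\beta$ removes the covariance of $\eta$. The population version of $\widehat\Gamma_\beta u$ is then $\mathbb E[q_\beta(X)\,Tu(X)\,\bar\varphi(X)]$, where the $q_\beta$ are unknown polynomials that span the mean-zero quartics. By richness, the rank-one requirement forces a hyperplane of these polynomials to nearly annihilate $g=T\hat u$. An algebraic lemma shows that $t_j-x_j$ then nearly annihilates $g$, whichever hyperplane was selected. Division by $t-x$ and interpolation show that $g$ acts as a point mass at $x$.

**Proof of Theorem 2.** Each coordinate of $\varphi$ is a wavelet, and we flip the sign of one wavelet at scale $h$. This moves $\varphi(x)$ by about $h^s$. Orthogonality and vanishing moments cancel the leading terms of the likelihood difference, leaving a $\chi^2$-divergence of order $h^{4s+2p+2}$.

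**Proof of Theorem 3.** In infinite dimension, a random perturbation in nearly unused directions makes any function rich. In finite dimension, the possible laws of the data have polylogarithmic entropy, so an estimator can be fast only on a very small set of functions.

## 5 Discussion

For EIV regression, an object-valued response can be easier than a scalar one. Under (C0)–(C3), it supplies the information usually sought from replicates or instruments.

Several restrictions remain. The covariate dimension is fixed, and it would be natural to combine our method with the low-rank reduction of [SH23]. The response space is flat and the conditional covariance is constant; our moment identity uses both properties. We do not know the minimax rate for $s\le\max(1,p/2)$, and we do not claim that the exponent in Theorem 1 is sharp for $\tau>0$. Finally, we do not know whether the polynomial rate in Theorem 3(a) extends to every $a>p/2$.

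## References

- [BV26] G. Baquet and G. Van Bever. Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391, 2026.
- [Chr72] J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13, 1972.
- [CR11] X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27, 2011.
- [Dau92] I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.
- [DHM08] A. Delaigle, P. Hall and A. Meister. On deconvolution with repeated measurements. *Ann. Statist.* 36, 2008.
- [ET96] D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge, 1996.
- [FT93] J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1993.
- [GD26] P. Guha Niyogi and P. Dey. Nonparametric regression with measurement error in Banach spaces. arXiv:2609.14844, 2026.
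- [Gea42] R. C. Geary. Inherent relations between random variables. *Proc. Roy. Irish Acad. A* 47, 1942.
- [GLL22] É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.
- [GV01] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 2001.
- [HS08] Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 2008.
- [HSY92] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.
- [Lew97] A. Lewbel. Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R&D. *Econometrica* 65, 1997.
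- [Mey92] Y. Meyer. *Wavelets and Operators*. Cambridge, 1992.
- [PM19] A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 2019.
- [Sch07] S. M. Schennach. Instrumental variable estimation of nonlinear errors-in-variables models. *Econometrica* 75, 2007.
- [ScH13] S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108, 2013.
- [SH23] D. Song and K. Han. Errors-in-variables Fréchet regression with low-rank covariate approximation. arXiv:2305.09282, 2023.
- [Ste70] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
- [WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

## Appendix A. Verification of the model assumptions

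**Example 1.** The map $u\mapsto\langle u,\theta(\cdot-t)\rangle$ is a Fourier multiplier of modulus $\asymp(1+|\xi|)^{-a}$. It is therefore an isomorphism from $L^2(\mathbb R^p)$ onto $H^a(\mathbb R^p)$. Restricting to $\Omega$ gives (C2) and (C3).

**Example 2.** For $u=(u_0,u_1)$,
$$Tu(t)=u_0+\int_0^1vu_1(v)\,dv+G(b(t)),\qquad G(y)=\int_y^1(v-y)u_1(v)\,dv .$$
Since $G''=u_1$, (C2) holds with $a=2$. Given $\psi\in H^2$, extend $\psi\circ b^{-1}$ to a function $G\in H^2(0,1)$ that vanishes near $1$ and has norm at most $C\|\psi\|_2$. Then $u_1=G''$ and $u_0=-\int vu_1$ give $Tu=\psi$.

For a complete model, one may take $\eta$ independent of $X$, centered, with four moments, and such that $v+\eta(v)$ is nondecreasing.

## Appendix B. Proof of Theorem 1

In this appendix, constants depend only on $(a,p,L)$. For a function $g$ on $\Omega$, we write $\mathbb E[g]$ for $\int g\,dP_X$, also when $g$ depends on the data. Define the weak norm
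$$\|g\|_*=\sup\{|\mathbb E[g\psi]|:\|\psi\|_a\le1\}.$$
Since $H^a$ is an algebra, $\|Rg\|_*\le C\|R\|_a\|g\|_*$. Testing against $\psi=Tu$, conditions (C2) and (C3) give, respectively,
$$\|\mathbb E[g\bar\varphi]\|\le L\|g\|_*,\qquad \|g\|_*\le L\delta^{-\tau}\|\mathbb E[g\bar\varphi]\|+L\delta\|g\|_0\quad(0<\delta\le1).\tag{1}$$
Condition (C2) also gives $\sup_t\|\bar\varphi(t)\|\le C$.

### B.1 Useful lemmas

Fix an extension operator that is bounded from $H^b$ to $H^b(\mathbb R^p)$ for $0\le b\le a+1$ ([Ste70] and interpolation). Let $S_h\psi$ be the restriction to $\Omega$ of the part of the extension with frequencies $|\xi|\le1/h$. Put $\ell=\lfloor s\rfloor$.

**Lemma 1.** Let $x\in\Omega$ and $0<h\le1$.

1. We have $\|\psi-S_h\psi\|_0\le Ch^a\|\psi\|_a$ and $\|S_h\psi\|_{a+1}\le C\min\{h^{-1}\|\psi\|_a,\ h^{-a-1}\|\psi\|_0\}$.
2. For each $\psi\in H^a$, some polynomial $P$ of degree at most $\ell$ satisfies $|\psi-P|\le Ch^s\|\psi\|_a$ on $\Omega\cap B(x,h)$.
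3. Each $\psi\in H^{a+1}$ can be written as $\psi=\psi(x)+\sum_j(t_j-x_j)\psi_j$ with $\|\psi_j\|_a\le C\|\psi\|_{a+1}$.

*Proof.* Part 1 follows from Plancherel's theorem.

For part 2, apply the Cauchy–Schwarz inequality to the Fourier integral. The high-frequency part is at most $Ch^s\|\psi\|_a$ in supremum norm. The derivatives of order $\ell+1$ of the low-frequency part are at most $Ch^{s-\ell-1}\|\psi\|_a$, because $\ell+1>s$. Take $P$ to be the Taylor polynomial of the low-frequency part at $x$.

For part 3, put $\psi_j(t)=\int_0^1\partial_j\psi(x+\sigma(t-x))\,d\sigma$. It suffices to bound $\zeta\mapsto\zeta(x+\sigma(\cdot-x))$ from $H^a(\mathbb R^p)$ to $H^a$, uniformly in $\sigma\in(0,1]$. Split $\zeta$ at frequency $1/\sigma$. After dilation, every derivative of the low part is bounded by $C\|\hat\zeta\|_{L^1}\le C\|\zeta\|_{H^a(\mathbb R^p)}$. The dilated high part has $H^a(\mathbb R^p)$ norm at most $C\sigma^s\|\zeta\|_{H^a(\mathbb R^p)}$. ∎

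**Lemma 2 (An ideal kernel).** For $x\in\Omega$ and $0<h\le1$, there is $g_*$ with $\mathbb E[g_*]=1$ and
$$\|g_*\|_a\le Ch^{-s-p},\qquad\|(t_j-x_j)g_*\|_*\le Ch^{s+1},\qquad|\mathbb E[g_*\psi]-\psi(x)|\le Ch^s\|\psi\|_a .$$

*Proof.* Let $K\ge0$ be smooth, supported in the unit ball, and positive on the ball of radius $1/2$. Put $g_*(t)=h^{-p}(KR)((t-x)/h)$. Here $R$ is the polynomial of degree at most $\ell+1$ for which $\mathbb E[g_*P]=P(x)$ for all polynomials $P$ of degree at most $\ell+1$.

The Gram matrix of this linear system is bounded below. Indeed, (C0) holds, and $(\Omega-x)/h$ contains a cube of side $1/2$ with a vertex at $0$. So $R$ has bounded coefficients. Scaling gives the first bound and $\mathbb E|g_*|\le C$. The other two bounds follow by subtracting from $\psi$ the polynomial of Lemma 1(2). ∎

### B.2 Localization

**Lemma 3.** Let $x\in\Omega$, $0<h\le1$ and $B\ge1$. Suppose that
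$$\|g\|_a\le Bh^{-s-p},\qquad|\mathbb E[g]-1|\le Bh^{s+1},\qquad\max_j\|(t_j-x_j)g\|_*\le Bh^{s+1}.$$
Then $|\mathbb E[g\psi]-\psi(x)|\le CBh^s\|\psi\|_a$ for all $\psi\in H^a$.

*Proof.* Put $\Delta=g-g_*$, so that $\|\Delta\|_a\le CBh^{-s-p}$. By Lemma 1(3) and Lemma 2,
$$|\mathbb E[\Delta\psi]|\le CBh^{s+1}\|\psi\|_{a+1}\qquad(\psi\in H^{a+1}).\tag{2}$$
Apply (2) to $S_h\Delta$ and use Lemma 1(1):
$$L^{-1}\|\Delta\|_0^2\le\mathbb E[\Delta\,S_h\Delta]+\mathbb E[\Delta(\Delta-S_h\Delta)]\le CB\big(h^{s-a}+h^{a-s-p}\big)\|\Delta\|_0 .$$
Both exponents equal $-p/2$, so $\|\Delta\|_0\le CBh^{-p/2}$. Splitting $\psi\in H^a$ in the same way gives
$$|\mathbb E[\Delta\psi]|\le CB\big(h^{s+1}h^{-1}+h^{-p/2}h^a\big)\|\psi\|_a\le CBh^s\|\psi\|_a .$$
The last bound of Lemma 2 completes the proof. ∎

### B.3 Elimination of the unknown error laws

Put
$$q_\beta(t)=\mathbb E(t+\varepsilon)^\beta-\mathbb EZ^\beta,\qquad q[\gamma]=\sum_\beta\gamma_\beta q_\beta .$$
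Let $\mathcal Q$ be the space of polynomials $q$ of degree at most $4$ with $\mathbb E[q]=0$. Each $q_\beta$ lies in $\mathcal Q$ and equals $t^\beta$ plus lower-order terms with bounded coefficients. Hence $(q_\beta)$ is a basis of $\mathcal Q$, and $c|\gamma|\le\|q[\gamma]\|_a\le C|\gamma|$.

Let $\Gamma_\beta=\mathbb E[(Z^\beta-\mathbb EZ^\beta)\bar Y\otimes\bar Y]$. Independence of $\varepsilon$ lets us replace the first factor by $q_\beta(X)$. The conditional covariance of $\eta$ is constant and $\mathbb E[q_\beta]=0$, so this covariance drops out:
$$\Gamma_\beta u=\mathbb E[q_\beta\,(Tu)\,\bar\varphi].\tag{3}$$
Similarly,
$$\mathbb E\langle u,\bar Y\rangle=\mathbb E[Tu],\qquad\mathbb E[(Z-x)\langle u,\bar Y\rangle]=\mathbb E[(t-x)Tu].\tag{4}$$

Consider the polynomials of degree at most $3$ that are orthogonal in $L^2(P_X)$ to all affine functions. Let $(\pi_k)$ be an $L^2(P_X)$-orthonormal basis of this subspace of $\mathcal Q$. Its coefficients are bounded, by (C0).

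**Lemma 4.** We have $\sum_k\pi_k^2\ge c$ on $\Omega$. Consequently,
$$\sum_\beta q_\beta(x)^2\ge c\quad(x\in\Omega),\qquad\|g\|_*\le C\max_k\|\pi_kg\|_* .\tag{5}$$

*Proof.* Fix $x\in\Omega$. On cubic polynomials, evaluation at $x$ is represented in $L^2(P_X)$ by $A+\sum_k\pi_k(x)\pi_k$, for some affine $A$. Evaluating the constant $1$ gives $\mathbb E[A]=1$. Evaluating the cubic $P=|t-x|^2A$ gives
$$0=\mathbb E\big[|t-x|^2A^2\big]+\sum_k\pi_k(x)\,\mathbb E[\pi_kP].$$
By (C0) and equivalence of norms on affine functions, the first term is at least $c\,\mathbb E[A^2]$. The sum is at most $C(\sum_k\pi_k(x)^2)^{1/2}\,\mathbb E[A^2]^{1/2}$ in modulus. Since $\mathbb E[A^2]\ge1$, the first claim follows.

The $\pi_k$ are bounded combinations of the $q_\beta$, which gives the first bound in (5). For the second, write $1=\sum_kR_k\pi_k$ with $R_k=\pi_k/\sum_l\pi_l^2$, and note that $\|R_k\|_a\le C$. ∎

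**Lemma 5 (Rank one implies localization).** There are $c,C>0$ with the following property. Let $g\in L^2(\Omega)$, $x\in\Omega$, $|\gamma|=1$ and $0<\delta\le c$. Suppose that
$$\max_\beta\|(q_\beta-\gamma_\beta q[\gamma])g\|_*\le\delta,\qquad|\mathbb E[g]-1|\le\delta,\qquad|\mathbb E[(t-x)g]|\le\delta .$$
Then $\max_j\|(t_j-x_j)g\|_*\le C\delta(1+\|g\|_*)$.

*Proof.* Define a linear functional $\Lambda$ on $\mathcal Q$ by $\Lambda(q_\beta)=\gamma_\beta$. For every $q\in\mathcal Q$,
$$|\Lambda(q)|\le C\|q\|_a,\qquad\|(q-\Lambda(q)q[\gamma])g\|_*\le C\delta\|q\|_a .\tag{6}$$
Apply (6) to the $\pi_k$ and use (5):
$$\|g\|_*\le C\max_k|\Lambda(\pi_k)|\,\|g\|_*+C\delta .$$
Since $\mathbb E[g]\ge1/2$, the norm $\|g\|_*$ is bounded below. For small $\delta$, it follows that $\max_k|\Lambda(\pi_k)|$ is bounded below. Hence a multiple $\pi$ of some $\pi_k$ satisfies $\Lambda(\pi)=1$ and $\|\pi\|_a\le C$.

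Because $\pi$ is orthogonal to $t_j$, we have $t_j\pi\in\mathcal Q$. Put $y_j=\Lambda(t_j\pi)$, so that $|y_j|\le C$. The polynomials $(t_j-y_j)\pi$ and $\pi_k-\Lambda(\pi_k)\pi$ lie in $\ker\Lambda$. By (6), their products with $g$ have weak norm at most $C\delta$. The identity
$$(t_j-y_j)\pi_k=(t_j-y_j)\big(\pi_k-\Lambda(\pi_k)\pi\big)+\Lambda(\pi_k)(t_j-y_j)\pi$$
then gives $\|\pi_k(t_j-y_j)g\|_*\le C\delta$ for every $k$. By (5),
$$\|(t_j-y_j)g\|_*\le C\delta .$$
Test this bound against $\psi=1$ and compare with $|\mathbb E[(t_j-x_j)g]|\le\delta$. We get $|x_j-y_j|\le C\delta$, and the conclusion follows. ∎

### B.4 Completing the proof

Set $h=n^{-1/(4s+2p+2)}$ and $A=n^{\tau/2}$, so that $n^{-1/2}=h^{2s+p+1}$. Let
$$V=1+\sqrt n\Big(\sum_\beta\|\widehat\Gamma_\beta-\Gamma_\beta\|+\|(\mathbb E_n-\mathbb E)\bar Y\|+\sum_j\|(\mathbb E_n-\mathbb E)Z_j\bar Y\|\Big).$$
By (C1), the variables $Z^\beta\,\bar Y\otimes\bar Y$, for $|\beta|\le4$, have bounded second moments in Hilbert–Schmidt norm. The variance formula for Hilbert-valued averages and the Cauchy–Schwarz inequality give $\mathbb EV\le C$.

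Put $\epsilon=V^2A^2h^s=V^2n^{\tau-\rho}$. We show deterministically that $\epsilon\le c$ implies $d(\widehat\varphi(x),\varphi(x))\le C\epsilon$ for all $x\in\Omega$. Markov's inequality for $V$ then proves the theorem.

**Step 1: A good candidate.** Apply (C3) to $g_*$ with $\delta=n^{-1/2}$. This gives $u_*$ with
$$\|u_*\|\le CAh^{-s-p},\qquad\|Tu_*-g_*\|_0\le Ch^{s+1}.$$
The polynomial $q_\beta-q_\beta(x)$ is a combination of the $t_j-x_j$ with bounded polynomial coefficients. By (3), (1) and Lemma 2,
$$\big\|\Gamma_\beta u_*-q_\beta(x)\,\mathbb E[g_*\bar\varphi]\big\|\le Ch^{s+1}.$$
Also $|\mathbb E[Tu_*]-1|$ and $|\mathbb E[(t-x)Tu_*]|$ are at most $Ch^{s+1}$. Replacing population moments by sample moments costs at most $CVn^{-1/2}\|u_*\|\le CVAh^{s+1}$.

For unit $\gamma$, the first term of $J_x$ equals $\min_v\sum_\beta\|\widehat\Gamma_\beta u-\gamma_\beta v\|^2$. Take $\gamma$ proportional to $(q_\beta(x))_\beta$, which is nonzero by (5). With (4), we obtain
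$$J_x(\hat u,\hat\gamma)^{1/2}\le CVAh^{s+1}.\tag{7}$$

**Step 2: Every minimizer is localized.** Put $g=T\hat u$. The ridge term in (7) and (C2) give
$$\|\hat u\|+\|g\|_a\le CVAh^{-s-p}.$$
At $\hat u$, replacing sample moments by population moments therefore costs at most $CV^2Ah^{s+1}$. By (3), (4) and (7), each of
$$\big\|\mathbb E[(q_\beta-\hat\gamma_\beta q[\hat\gamma])g\bar\varphi]\big\|,\qquad|\mathbb E[g]-1|,\qquad|\mathbb E[(t-x)g]|$$
is at most $CV^2Ah^{s+1}$. The second inequality in (1), with $\delta=n^{-1/2}$, yields
$$\|(q_\beta-\hat\gamma_\beta q[\hat\gamma])g\|_*\le CV^2A^2h^{s+1}+Cn^{-1/2}\|g\|_0\le C\epsilon h .\tag{8}$$

Apply Lemma 5, and then Lemma 3 with $B=CV^2A^2(1+\|g\|_*)$. We get
$$|\mathbb E[g\psi]-\psi(x)|\le C\epsilon(1+\|g\|_*)\|\psi\|_a .$$
In particular, $\|g\|_*\le C+C\epsilon(1+\|g\|_*)$. For small $\epsilon$ this gives $\|g\|_*\le C$, and hence
$$|\mathbb E[g\psi]-\psi(x)|\le C\epsilon\|\psi\|_a\qquad(\psi\in H^a).\tag{9}$$

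**Step 3: The weighted mean.** Let $\hat v=\widehat\Gamma[\hat\gamma]\hat u=n^{-1}\sum_iw_i\bar Y_i$. Use (3), and apply (9) to $\psi=q[\hat\gamma]\,Tu$ for each unit vector $u$. This gives
$$\big\|\hat v-q[\hat\gamma](x)\,\bar\varphi(x)\big\|\le C\epsilon .$$
Next, test (8) against $1$, and apply (9) to $\psi=q_\beta-\hat\gamma_\beta q[\hat\gamma]$. We find
$$|q_\beta(x)-\hat\gamma_\beta\, q[\hat\gamma](x)|\le C\epsilon\qquad(\beta\in\mathcal B).$$
By (5), $|q[\hat\gamma](x)|$ is bounded below when $\epsilon$ is small. Dividing the $\mathcal H$-component of $\hat v$ by its first coordinate gives
$$\Big\|\frac{\sum_iw_iY_i}{\sum_iw_i}-\varphi(x)\Big\|\le C\epsilon .$$
Projection onto $\mathcal M$ is nonexpansive and fixes $\varphi(x)$, which completes the proof. ∎

## Appendix C. Proof of Theorem 2

### C.1 Gaussian mixtures

We use the standard moment expansion of Gaussian mixtures; see, for example, [WY20]. Let $G$ be a finite or countable sequence of independent standard normal variables, with law $\mathbb G$. For $v\in\ell^2$, the law of $v+G$ has $\mathbb G$-density
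$$\mathcal E(v)=\exp\big(\langle v,G\rangle-\|v\|^2/2\big).$$
In $L^2(\mathbb G)$ we have $\langle\mathcal E(v),\mathcal E(v')\rangle=e^{\langle v,v'\rangle}$. Thus a linear isometry identifies
$$\mathcal E(v)\quad\text{with}\quad\bigoplus_{N\ge0}v^{\otimes N}/\sqrt{N!}\,.\tag{10}$$
In particular, $\mathcal E:\ell^2\to L^2(\mathbb G)$ is smooth, and each of its derivatives is bounded on bounded sets.

If $U$ is a bounded random vector independent of $G$, then $U+G$ has density $\mathbb E_U\,\mathcal E(U)$. If also $\mathbb EU=0$, Jensen's inequality bounds this density below by $\exp(-\mathbb E\|U\|^2/2)$.

### C.2 Two indistinguishable models

**Step 1: The regression functions.** Put $M=\lceil s\rceil$, and fix an integer $R>\max(a,M^2,M+1)$. Take an orthonormal basis $(\omega_\lambda)$ of $L^2(\mathbb R^p)$ consisting of compactly supported tensor wavelets of class $C^R$, with levels $j=j(\lambda)\ge0$. Require that wavelets of positive level be orthogonal to polynomials of degree at most $R$. Such a basis exists and satisfies [Dau92, Mey92]
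$$\|\psi\|_{H^a(\mathbb R^p)}^2\asymp\sum_\lambda2^{2aj}\langle\psi,\omega_\lambda\rangle^2 .$$
At any point, a bounded number of wavelets of each level are nonzero.

Let $h=2^{-J}$ with $J$ large. Translate the basis so that one wavelet $\omega_{\lambda_0}$ of level $J$ attains its largest modulus at $x$. Its support lies in a cube $S\subset\Omega$ of side at most $Ch$. Let $I$ index the wavelets whose supports meet $\Omega$, and identify $\mathcal H$ with $\ell^2(I)$. Define
$$\varphi_+(t)=\big(2^{-aj}\omega_\lambda(t)\big)_{\lambda\in I},$$
and let $\varphi_-$ be obtained by changing the sign of coordinate $\lambda_0$. By the norm equivalence, both functions satisfy (C2) and (C3) with $\tau=0$, uniformly in $J$. Moreover,
$$\|\varphi_+(x)-\varphi_-(x)\|\ge ch^s .\tag{11}$$

**Step 2: The noise.** Choose $\kappa\in(p/2,s)$ and $\nu\in(0,\min(1,s-1))$. Let $X$ be uniform and $\varepsilon\sim\mathcal N(0,I_p)$. Let $\eta$ have independent $\mathcal N(0,\sigma_\lambda^2)$ coordinates, where
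$$\sigma_\lambda=\begin{cases}2^{-\kappa j}&\text{if the support of }\omega_\lambda\text{ misses }S,\\ 2^{-\nu\min(j,J-j)}&\text{if it meets }S\text{ and }j\le J,\\ 2^{-\kappa(j-J)}&\text{if it meets }S\text{ and }j>J.\end{cases}$$
At level $j$, the three cases contain $O(2^{jp})$, $O(1)$ and $O(2^{(j-J)p})$ indices. Hence $\sum\sigma_\lambda^2\le C$, and (C1) holds for large $L$.

Put $\theta_\lambda=2^{-aj}\omega_\lambda/\sigma_\lambda$, so that $|\theta_\lambda|\le C2^{-js}/\sigma_\lambda$. Write $\theta_0=\theta_{\lambda_0}$, which is supported in $S$ and satisfies $|\theta_0|\le Ch^s$. Let
$$\vartheta(t)=\big(t,(\theta_\lambda(t))_{\lambda\ne\lambda_0}\big).$$
Since $\kappa,\nu<s$, the map $\vartheta$ is bounded in $\ell^2$, uniformly in $J$. After rescaling its coordinates, one observation is $(\vartheta(X),\pm\theta_0(X))+G$.

We may subtract the mean of $\vartheta(X)$, and $\theta_0(X)$ is already centered. The two densities $f_\pm$ with respect to $\mathbb G$ are then bounded below, so
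$$\chi^2(f_-,f_+)\le C\|f_+-f_-\|_{L^2(\mathbb G)}^2 .\tag{12}$$

**Step 3: Local approximation.** We claim that some $\ell^2$-valued polynomial $P$ of degree at most $M$ satisfies
$$\|\vartheta(t)-\vartheta(x)\|\le Ch,\qquad\|\vartheta(t)-\vartheta(x)-P(t)\|\le Ch^s\qquad(t\in S).\tag{13}$$
The first $p$ coordinates are already affine, and wavelets that miss $S$ contribute nothing. For a wavelet that meets $S$ with $j\le J$,
$$|\theta_\lambda(t)-\theta_\lambda(x)|\le Ch\,2^{-j(s-1-\nu)}.$$
Its Taylor remainder of degree $M$ at $x$ is at most
$$C2^{-js}\,2^{\nu(J-j)}(2^jh)^{M+1}=Ch^s\,2^{-(J-j)(M+1-s-\nu)}.$$
For $j>J$, take the corresponding coordinate of $P$ to be zero, and use $|\theta_\lambda|\le Ch^s2^{-(j-J)(s-\kappa)}$. All three bounds are geometrically summable over levels, and $h^s\le h$. This proves (13).

**Step 4: Cancellation.** Let $F(v)$ be the derivative of $\mathcal E(v,z)$ in its last coordinate $z$, at $z=0$. The even terms in $z$ cancel, so in $L^2(\mathbb G)$,
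$$f_+-f_-=2\int_S\theta_0(t)F(\vartheta(t))\,dt+O(h^{3s+p}).$$
Expand $F$ at $\vartheta(x)$ to order $M$. By (13), the remainder is $O(h^{M+1})=O(h^{s+1})$.

The terms of order zero and one integrate to zero against $\theta_0$. Indeed, $\theta_0$ is orthogonal to affine functions and to every other wavelet.

In each term of order at least two, replace $\vartheta(t)-\vartheta(x)$ by $P(t)$. By (13), this costs $O(h^{s+1})$. The resulting polynomials have degree at most $M^2$, so they also integrate to zero against $\theta_0$.

Since $\int|\theta_0|\le Ch^{s+p}$ and $s>1$, we conclude that
$$\|f_+-f_-\|_{L^2(\mathbb G)}\le C\big(h^{2s+p+1}+h^{3s+p}\big)\le Ch^{2s+p+1}.$$

**Step 5: Concluding the proof.** By (12), $\chi^2(f_-,f_+)\le Ch^{4s+2p+2}$. Choose the smallest $J$ for which this bound is at most $1/(4n)$. Then $h\asymp n^{-1/(4s+2p+2)}$, and the two $n$-sample laws have total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. Under one of them, any estimator errs by at least half the distance in (11) with probability at least $1/3$. ∎

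## Appendix D. Proof of Theorem 3

Write $\mathcal F=H^a(\Omega;\mathcal H)$. Every $\varphi\in\mathcal F$ satisfies (C2) for some $L$.

### D.1 Infinite-dimensional responses

We have $\rho=(2a-p)/(8a+4)$. For $a\ge3p$ this is at least $5/28$, while $p/(2a)\le1/6$. Hence $\rho_0>0$. By Theorem 1, it suffices to prove the following lemma.

**Lemma 6.** If $\dim\mathcal H=\infty$, then almost every $\varphi\in\mathcal F$ satisfies (C3) for every $\tau>p/(2a)$, with $L$ depending on $\varphi$ and $\tau$.

*Proof.* For fixed $(L,\tau)$, the set of $\varphi$ satisfying (C3) is closed. To see this, take a weak limit of the vectors $u$ along a convergent sequence of functions. The exceptional set is therefore Borel.

The embedding $H^a\to L^2(\Omega)$ has singular values $O(k^{-a/p})$ [ET96]. Hence $H^a$ has an orthonormal basis $(\psi_k)$ with
$$\Big\|\sum_{k>K}\alpha_k\psi_k\Big\|_0\le CK^{-a/p}\|\alpha\|_{\ell^2}.$$
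Put $c_j=2^{-j/2}/j$ and $N_j=\lceil2^jc_j^{-2}2^{2ja/p}\rceil$. For each pair $(j,k)$ with $j\ge1$ and $k\le2^j$, reserve a separate block of $N_j$ vectors from an orthonormal basis of $\mathcal H$. Draw $\zeta_{jk}$ uniformly from its block, and set
$$\Xi=\sum_{j\ge1}c_j\sum_{k\le2^j}\psi_k\,\zeta_{jk}.$$
Level $j$ has squared $\mathcal F$-norm $j^{-2}$. So $\Xi$ is a continuous function on a product of finite sets, and its law has compact support in $\mathcal F$.

Fix $\varphi_0\in\mathcal F$, and let $W_j=\sum_{k\le2^j}\|\langle\zeta_{jk},\varphi_0\rangle\|_0^2$. The blocks are disjoint, so $\mathbb EW_j\le C\|\varphi_0\|_{\mathcal F}^2/N_j$. It follows that
$$W=\sum_jc_j^{-2}\,2^{2ja/p}\,W_j<\infty\qquad\text{almost surely}.$$
Let $T$ be the operator associated with $\varphi_0+\Xi$. Given $\psi=\sum_k\alpha_k\psi_k$, take $u=\big(0,\ c_j^{-1}\sum_{k\le2^j}\alpha_k\zeta_{jk}\big)$. Then
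$$Tu-\psi=-\sum_{k>2^j}\alpha_k\psi_k+c_j^{-1}\sum_{k\le2^j}\alpha_k\langle\zeta_{jk},\varphi_0\rangle .$$
Consequently,
$$\|u\|\le j2^{j/2}\|\psi\|_a,\qquad\|Tu-\psi\|_0\le(C+\sqrt W)\,2^{-ja/p}\|\psi\|_a .$$
Given $\delta$, choose the smallest $j\ge1$ with $(C+\sqrt W)2^{-ja/p}\le\delta$. For each $\tau>p/(2a)$, we then have $j2^{j/2}\le L\delta^{-\tau}$ with $L$ independent of $\delta$. Thus $\varphi_0+\Xi$ is almost surely outside the exceptional set. ∎

### D.2 Finite-dimensional responses

Put $r_n=(\log n)^{-(a+1)(p+r+2)}$. For an integer $B\ge2$, let $\mathcal G_B$ be the set of $\varphi$ with $\|\varphi\|_{\mathcal F}\le B$ and
$$P_\varphi\big(\|\tilde\varphi_n-\varphi\|_{L^2}>Br_n\big)\le1/4\qquad\text{for all }n\ge B .$$
The set in the theorem is contained in $\bigcup_B\mathcal G_B$. Constants below may depend on $(B,a,p,r)$.

**Step 1: There are few distinguishable laws.** This step is a version of the entropy bound in [GV01]. If $\|\varphi\|_{\mathcal F}\le B$, one observation is $U+G$, where $U=(X,\varphi(X))$ is a bounded vector in $\mathbb R^{p+r}$. By (10), its density is identified with $\bigoplus_N\mathbb EU^{\otimes N}/\sqrt{N!}$.

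The terms with $N>C\log n$ have total norm at most $1/(16n)$. The remaining terms are symmetric tensors, and they lie in a bounded subset of a Euclidean space of dimension at most $C(\log n)^{p+r}$. A volume bound therefore partitions the ball $\{\|\varphi\|_{\mathcal F}\le B\}$ into at most $\exp\{C(\log n)^{p+r+1}\}$ classes, within each of which the densities differ by at most $1/(4n)$ in $L^2(\mathbb G)$. Within a class, the $n$-sample laws differ by at most $1/4$ in total variation.

**Step 2: The set $\mathcal G_B$ is small.** Let $n\ge B$, and let $\varphi,\varphi'\in\mathcal G_B$ belong to the same class. Under $P_\varphi$, the estimator is within $Br_n$ of $\varphi$ with probability at least $3/4$. It is within $Br_n$ of $\varphi'$ with probability at least $1/2$. These events intersect, so $\|\varphi-\varphi'\|_{L^2}\le2Br_n$.

Hence the closure of $\mathcal G_B$ in $\mathcal F$ is covered by $\exp\{C(\log n)^{p+r+1}\}$ closed sets of $L^2$-diameter at most $2Br_n$.

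**Step 3: Concluding the proof.** Fix a unit vector $e\in\mathcal H$ and independent uniform signs $\varsigma_k$. Put
$$\Xi(t)=e\sum_{k\ge1}\varsigma_k\,k^{-a-1}\cos(\pi kt_1).$$
The series converges in $\mathcal F$ uniformly over the signs, so its law has compact support. Two realizations that differ in one of the first $K$ signs are at $L^2$-distance at least $\sqrt2\,K^{-a-1}$.

Take $K=\lfloor(2Br_n)^{-1/(a+1)}\rfloor\asymp(\log n)^{p+r+2}$. Every set of $L^2$-diameter at most $2Br_n$ then has probability at most $2^{-K}$ under any translate of this law. For every $\varphi_0\in\mathcal F$,
$$P\big(\varphi_0+\Xi\in\overline{\mathcal G_B}\big)\le\exp\{C(\log n)^{p+r+1}\}\,2^{-K}\longrightarrow0 .$$
Thus every translate of the Borel set $\bigcup_B\overline{\mathcal G_B}$ is null for the law of $\Xi$, and this set is shy. ∎
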